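# Almost Every Adversary Is Easy in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks how many environments force polynomial regret in $K$-armed linear contextual bandits with i.i.d. $d$-dimensional contexts. Fix any known context distribution and any oblivious adversarial loss sequence, and add a constant $\xi_a$ to all losses of arm $a$. We give one algorithm whose regret is polylogarithmic for almost every $\xi$, and $O(\sqrt{KdT\log K})$ in every environment. No stationarity, gap, margin or diversity condition is needed. If $\xi$ is drawn once from a cube of side $\sigma$, the expected regret is $O(K^2d\log^6(KdT)/\sigma)$, which is optimal up to a factor $K$ and logarithms. The shifts with regret exponent at least $\eta\in(0,1/2)$ form a set of Hausdorff dimension at most $K-2\eta$, and no algorithm can improve this dimension. The algorithm, `Pair-RealFTRL`, runs Follow-the-Regularized-Leader (FTRL) on ordered pairs of arms.

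## 1 Introduction

This study concerns bandits in which each round brings an i.i.d. context, and the mean loss of each arm is linear in that context. When an adversary chooses the coefficients, the minimax regret grows as $\sqrt T$. Kato and Ito (2023) give a best-of-both-worlds (BoBW) algorithm for this problem. Its regret bound improves to $O(\log^3T/\Delta_*)$ when the coefficients are constant and the best arm leads by $\Delta_*$ at every context.

This easy world is small. It requires stationarity, up to corruption. Moreover, on a connected context space, a uniform gap forces one arm to be best everywhere. This leads to our question: *how large is the set of environments on which polynomial regret is really needed?*

To measure this set, we fix the adversary's whole sequence and vary only $K$ constants, one added to the losses of each arm. The hard shifts turn out to be a null set, and we determine their worst-case dimension.

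### 1.1 Main Contribution

Section 2 defines shifted environments, and Section 3 presents the algorithm. Section 4 bounds its regret, against any adversary, by a log-determinant measure of near-ties in the true cumulative losses (Theorem 4.1). The bounds for random shifts and for almost every shift follow (Corollaries 4.2 and 4.3). Theorem 4.4 gives lower bounds.

A random shift makes a near-tie at a given time and context unlikely. Two obstacles prevent a direct use of this fact.

- With little exploration, the errors in the estimated cumulative losses can be almost linear in time, and they depend on the shift.
- With continuous contexts, some contexts are nearly tied at all times. Their losses must be learned from other contexts, where the arm leads.

Working with pairs overcomes both. At each context, the *true* cumulative leader is played with probability $\Omega(1/K)$, and each inverse learning rate is at least a constant times the *true* cumulative gap (Lemma 4.7).

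### 1.2 Related Work

Table 1 lists the closest guarantees for this problem.

**Table 1.** Dependence of the regret on $T$.

| Reference | Worst case | Fast rate | Condition for the fast rate |
|---|---|---|---|
| Neu and Olkhovskaya (2020) | $\widetilde O(\sqrt T)$ | none | |
| Kato and Ito (2023) | $\widetilde O(\sqrt T)$ | $O(\log^3T)$ | stationary, uniform gap |
| Kuroki et al. (2024) | $O(\sqrt T)$ | $O(\log T)$ | stationary, uniform gap |
| Kato and Ito (2025) | $O(\sqrt T)$ | $\widetilde O(T^{1/(2+\alpha)})$ | stationary, margin exponent $\alpha$ |
| This study | $O(\sqrt T)$ | polylogarithmic | any oblivious sequence, almost every shift |

For stationary losses, polylogarithmic regret without a uniform gap is known under margin and diversity conditions (Goldenshluger and Zeevi, 2013; Papini et al., 2021). Lai (1987) obtains $\log^2T$ regret on average over a smooth prior in stationary bandits without contexts. Fast rates against adversaries are known when one fixed arm separates from the others (Seldin and Slivkins, 2014; Zimmert and Seldin, 2021), and under full information on curved decision sets (Huang et al., 2017). Smoothed online learning adds fresh noise in every round (Rakhlin et al., 2011; Kannan et al., 2018), whereas we perturb once.

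We borrow several ideas:

- A perturbation makes ties between leaders rare (Kalai and Vempala, 2005).
- The least-squares estimator and the context-by-context analysis come from Neu and Olkhovskaya (2020).
- Polynomial weights with implicit normalization come from Audibert and Bubeck (2009).
- Ito et al. (2022) let the inverse learning rate grow linearly when this is cheap, and Jin et al. (2023) use arm-dependent rates.
- Pairing a challenger with a leader resembles LUCB (Kalyanakrishnan et al., 2012).
- The dimension bound follows the standard method for exceptional sets of projections (see Mattila, 1995).

## 2 Problem Setting

### 2.1 Linear Contextual Bandits

Let $K,T\ge2$.

**Contextual distribution.** Contexts have law $\mathcal D$ on a bounded set $\mathcal X\subset\mathbb R^d$, with $\Sigma=\int xx^\top\mathcal D(dx)\succ0$. The first coordinate of every context is $1$. This can be arranged by appending a coordinate or changing basis. The law $\mathcal D$ is known. As in Kato and Ito (2025), the learner can compute second-moment matrices of its policies exactly.

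**Procedure in a trial.** Let $\mathcal F_{t-1}$ be the history before round $t$, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_{t-1}]$. In round $t$:

1. The environment fixes $\mathcal F_{t-1}$-measurable mean losses $f_t(a,x)=\langle x,\theta_t(a)\rangle\in[-1,1]$.
2. The learner sees $X_t\sim\mathcal D$, independent of $\mathcal F_{t-1}$, and draws $A_t\sim\pi_t(\cdot\mid X_t)$.
3. The learner observes a loss $\ell_t\in[-1,1]$ whose mean given $(\mathcal F_{t-1},X_t,A_t)$ is $f_t(A_t,X_t)$.

### 2.2 Regret

We use the regret of Kato and Ito (2023):
$$R_n=\sup_{\rho:\mathcal X\to[K]}\mathbb E\sum_{t=1}^n\big\{f_t(A_t,X_t)-f_t(\rho(X_t),X_t)\big\}.$$
The cumulative loss and the signed cumulative gap are
$$L_t(a,x)=\sum_{s\le t}f_s(a,x),\qquad G_t(a,x)=L_t(a,x)-\min_{j\ne a}L_t(j,x).$$
Arm $a$ leads at $x$ when $G_t(a,x)\le0$. Note that $G_0=0$ and $|G_t-G_{t-1}|\le2$.

### 2.3 Adversarial Regime with a Shift

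**Definition 2.1.** A *base sequence* is any deterministic sequence of linear mean losses with $|f^0_t(a,x)|\le1/2$. For $\xi\in\Xi=[-1/2,1/2]^K$, the *shifted environment* has mean losses
$$f_t(a,x)=f_t^0(a,x)+\xi_a.$$
The loss distributions are otherwise arbitrary. We write $R_n(\xi)$ for the regret. For an infinite base sequence, the *regret exponent* is
$$\chi(\xi)=\limsup_{n\to\infty}\frac{\log\max\{1,R_n(\xi)\}}{\log n}.$$

The learner knows neither $f^0$ nor $\xi$. The base sequence may change by a constant amount in every round. It cannot be allowed to depend on $\xi$, since it could then cancel the shift.

## 3 Algorithm

Set
$$\Lambda=8\log(KdT)>11,\qquad \Gamma=\sqrt{KdT\log K},\qquad \beta_1=64\Lambda^2.$$
The estimates, weights and learning rates below are functions of a context $x$, which we often omit.

**Loss estimator.** Define
$$\Sigma_{t,a}=\int\pi_t(a\mid x)\,xx^\top\mathcal D(dx),\qquad v_t(a)=x^\top\Sigma_{t,a}^{-1}x,\qquad \widehat\ell_t(a)=\mathbb 1[A_t=a]\,x^\top\Sigma_{t,a}^{-1}X_t\,\ell_t .$$
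Then $\mathbb E_t\widehat\ell_t=f_t$ and $\mathbb E_t\widehat\ell_t^{\,2}\le v_t$. Given a predictable threshold $c_t(a)>0$, put, for each arm,
$$\bar\ell_t=\widehat\ell_t\,\mathbb 1\big[|\widehat\ell_t|\le c_t,\ v_t\le c_t\big],\qquad b_t=\min\{1,v_t/c_t\},\qquad \widetilde\ell_t=\bar\ell_t-b_t .$$
If $v_t\le c_t$, truncation changes the mean by at most $v_t/c_t$. Otherwise it changes the mean by at most $1$. Hence
$$|\bar\ell_t|\le c_t,\qquad \mathbb E_t\bar\ell_t^{\,2}\le c_tb_t,\qquad f_t-2b_t\le\mathbb E_t\widetilde\ell_t\le f_t. \tag{1}$$
Write $\widetilde L_t=\sum_{s\le t}\widetilde\ell_s$.

**Weights on pairs.** Each arm has an inverse learning rate $\beta_t(a)$, initially $\beta_1$. For $(i,j)\in[K]^2$, let $W_t(i,j)=\beta_t(i)$ if $i\ne j$, and $W_t(i,i)=\beta_1$. Define
$$s_t(a)=\widetilde L_{t-1}(a)-\nu_t,\qquad z_t(i,j)=s_t(i)+s_t(j),\qquad p_t(i,j)=\left(\frac{W_t(i,j)}{z_t(i,j)}\right)^{\Lambda},$$
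where $\nu_t<\min_a\widetilde L_{t-1}(a)$ is the unique number for which $p_t$ sums to one. This is FTRL on pairs with a weighted Tsallis entropy of order $1-1/\Lambda$. The policy plays a random member of a random pair:
$$q_t(a)=\frac12\sum_j\{p_t(a,j)+p_t(j,a)\},\qquad \pi_t(a\mid x)=\Big(1-\frac1T\Big)q_t(a)+\frac1{KT}. \tag{2}$$

**Learning rates.** Let $m_t(a)=\min_{j\ne a}z_t(a,j)$. Since $p_t\le1$, we have $z_t\ge W_t$, and so $m_t(a)\ge\beta_t(a)$. Set
$$c_t(a)=\frac{\beta_t(a)}{32\Lambda^2},\qquad \beta_{t+1}(a)=\beta_t(a)+48\Lambda b_t(a)+\mathbb 1[m_t(a)\ge3\beta_t(a)]. \tag{3}$$
Finally, let $u_t(a)=\min\{1,4Kq_t(a)\}\ge q_t(a)$.

> **Algorithm 1: `Pair-RealFTRL`.** Set $J_0=K\Lambda$.
>
> *Phase 1.* While $t\le T$ and $\Lambda J_{t-1}<\Gamma$, play (2), update by (3), and set $J_t=J_{t-1}+\sum_au_t(a,X_t)b_t(a,X_t)$. Let $\tau$ be the number of these rounds.
>
> *Phase 2.* In the remaining rounds, use the constant threshold $c=\Gamma/\log K$ and play $\pi_t(a\mid x)\propto\exp\big(-\frac1{2c}\sum_{\tau<s<t}\widetilde\ell_s(a,x)\big)$.

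Given the matrices $\Sigma_{s,a}$, the policy is evaluated at a new context by replaying the recursion, with one scalar root-finding step per past round. The *anytime version* restarts Algorithm 1 with horizons $2,4,8,\dots$.

## 4 Regret Analysis

For $r\in\mathbb R$ and $h>0$, define
$$M_{t,a}(r)=\frac\Sigma T+\int xx^\top\mathbb 1[G_t(a,x)\le r]\,\mathcal D(dx),\qquad D_{t,a}(h)=\log\frac{\det M_{t,a}(h)}{\det M_{t,a}(-h)}.$$
Thus $D_{t,a}(h)$ measures how much the nearly tied contexts add to those where $a$ clearly leads. Let $\mathcal H_t$ be the set of powers of two in $[2\sqrt t,4t]$, and put
$$Q_T=\sum_{t=1}^T\sum_{a=1}^K\sum_{h\in\mathcal H_t}\frac{D_{t,a}(h)}h.$$

**Theorem 4.1 (General regret bound).** In every environment, including adaptive ones, Algorithm 1 satisfies, for all $n\le T$,
$$R_n\le O\Big(\min\Big\{\sqrt{KdT\log K},\ K\Lambda^3\big(1+\mathbb E[Q_T]\big)\Big\}\Big).$$
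The implied constant is universal.

We prove this in Sections 4.1 and 4.2, after drawing its consequences.

**Corollary 4.2 (Random shifts).** Fix $\mathcal D$ and a base sequence. Suppose that each coordinate of a random $\xi\in\Xi$ has conditional density at most $1/\sigma$ given the others. Then, without knowing $\sigma$, Algorithm 1 satisfies
$$\mathbb E_\xi R_T(\xi)\le O\left(\min\left\{\sqrt{KdT\log K},\ \frac{K^2d\log^6(KdT)}{\sigma}\right\}\right).$$

*Proof.* Fix all coordinates except $\xi_a$. Then $G_t(a,x)$ is $t\xi_a$ plus a function of $x$ alone. Hence $\log\det M_{t,a}(r)=V(r-t\xi_a)$ for a nondecreasing function $V$ with total increase $d\log(1+T)$. By Fubini's theorem,
$$\int_{\mathbb R}D_{t,a}(h)\,d\xi_a=\frac1t\int_{\mathbb R}\{V(y+h)-V(y-h)\}\,dy=\frac{2h}{t}\,d\log(1+T). \tag{4}$$
Summing over $t$, $a$ and $h$ gives $\mathbb E_\xi Q_T=O(Kd\log^3T/\sigma)$. Since $\sigma\le1$, Theorem 4.1 gives the claim. ∎

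**Corollary 4.3 (Almost every shift).** The anytime version has regret $O(\sqrt{Kdn\log K})$ in every environment. For every $\mathcal D$ and every infinite base sequence, it also satisfies:

1. $R_n(\xi)\le C(\xi)\log^8n$ for all $n\ge2$, with $C(\xi)<\infty$ for Lebesgue-almost every $\xi\in\Xi$.
2. $\dim_{\mathrm H}\{\xi:\chi(\xi)\ge\eta\}\le K-2\eta$ for every $\eta\in(0,1/2]$.

In particular, the shifts with regret exponent $1/2$ have at most the dimension of a hyperplane. The proof is in Appendix C. The next theorem is proved in Appendix D.

**Theorem 4.4 (Lower bounds).**

1. Let $T\ge Kd$ and $\sigma\le1/16$, and let $\xi$ be uniform on $[0,\sigma]^K$. There is a $\mathcal D$ such that every algorithm has, for some base sequence, $\mathbb E_\xi R_T(\xi)=\Omega(\min\{\sqrt{KdT},Kd/\sigma\})$.
2. Let $d\ge2$ and $\eta\in(0,1/2)$. There are a $\mathcal D$ and a base sequence for which every anytime algorithm has $\dim_{\mathrm H}\{\xi:\chi(\xi)\ge\eta\}\ge K-2\eta$.

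**Remark (Uniform gaps).** In a stationary environment with uniform gap $\Delta_*$, we have $D_{t,a}(h)=0$ for $h<\Delta_*t$. Theorem 4.1 then gives $O(K^2d\Lambda^5/\Delta_*)$ with no shift. In this special case, the bounds in Table 1 have fewer logarithms.

### 4.1 Preliminaries for the Proof of Theorem 4.1

The following lemmas concern a fixed context and rounds $t\le\tau$. The first explains the use of pairs.

**Lemma 4.5.** If $s_t(j)\ge(1-\frac1{2\Lambda})s_t(a)$ for all $j$, then $u_t(a)=1$.

*Proof.* For $i\ne a$ and any $j$, we have $W_t(i,a)\ge W_t(i,j)$ and $z_t(i,j)\ge(1-\frac1{2\Lambda})z_t(i,a)$. Bernoulli's inequality gives $p_t(i,a)\ge p_t(i,j)/2$. Averaging over $j$,
$$2q_t(a)\ge\sum_jp_t(a,j)+\frac1{2K}\sum_{i\ne a}\sum_jp_t(i,j)\ge\frac1{2K}.\qquad∎$$

Next, define the potential
$$\Phi_t=\max_{\nu<\min_a\widetilde L_{t-1}(a)}\Big\{2\nu-\frac1{\Lambda-1}\sum_{i,j}W_t(i,j)^\Lambda\big(\widetilde L_{t-1}(i)+\widetilde L_{t-1}(j)-2\nu\big)^{1-\Lambda}\Big\}.$$
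The objective is concave, and its derivative vanishes at $\nu_t$. Therefore
$$\Phi_{t+1}\le2\min_a\widetilde L_t(a),\qquad \Phi_1=-\frac{\Lambda}{\Lambda-1}K^{2/\Lambda}\beta_1\ge-2\beta_1. \tag{5}$$

**Lemma 4.6.** We have
$$2\langle q_t,\mathbb E_t\widetilde\ell_t\rangle\le\mathbb E_t[\Phi_{t+1}-\Phi_t]+1441\Lambda\langle u_t,b_t\rangle+\Lambda/T.$$

**Lemma 4.7.** For each $x$, there is an event $\mathcal E(x)$ of probability at least $1-2KTe^{-\Lambda}$ on which, for all $a$ and $t\le\tau$:

1. If $G_{t-1}(a)\le0$, then $u_t(a)=1$.
2. $\beta_t(a)\ge\max\{\sqrt t,\ |G_t(a)|/8\}$.

These two lemmas are proved in Appendices A and B.

### 4.2 Proof of Theorem 4.1

The event $\{t\le\tau\}$ and the functions $\pi_t,f_t,u_t,b_t$ are $\mathcal F_{t-1}$-measurable, and $X_t$ is independent of $\mathcal F_{t-1}$. We may therefore bound the regret at a fixed $x$ against $\rho(x)$ and then integrate over $\mathcal D$. For the same reason,
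$$\mathbb EJ_\tau=K\Lambda+\mathbb E\sum_{t\le\tau}\sum_a\int u_t(a,x)b_t(a,x)\,\mathcal D(dx). \tag{6}$$

**Bounding the regret by $J_\tau$.** Sum Lemma 4.6 over $t\le\min\{\tau,n\}$, and use (1) and (5). Uniform exploration costs at most $2$. The Phase 1 regret at $x$ is thus at most
$$2+\beta_1+\frac\Lambda2+723\Lambda\,\mathbb E\sum_{t\le\tau}\langle u_t,b_t\rangle .$$
By (6), its integral is at most $723\Lambda\,\mathbb EJ_\tau$.

In Phase 2 we have $c\ge1$, so $|\widetilde\ell_t|\le2c$ and $\mathbb E_t\widetilde\ell_t^{\,2}\le4cb_t$. The standard bound for exponential weights, applied to the estimated losses, is
$$2c\log K+\frac1{2c}\sum_t\langle\pi_t,\widetilde\ell_t^{\,2}\rangle.$$
By (1), the true regret at $x$, conditionally on Phase 1, is at most $2c\log K+4\,\mathbb E\sum_t\langle\pi_t,b_t\rangle$. Since $\int\langle\pi_t,b_t\rangle\,d\mathcal D\le Kd/c$, this integrates to at most $6\Gamma$.

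Phase 2 occurs only if $\Lambda J_\tau\ge\Gamma$. Markov's inequality now gives
$$R_n\le729\Lambda\,\mathbb EJ_\tau. \tag{7}$$
If $\Lambda J_0\ge\Gamma$, then $\tau=0$ and $R_n\le6\Gamma$. Otherwise $\Lambda J_\tau\le\Gamma+K\Lambda\le2\Gamma$. This proves the first bound of the theorem.

**Removing exceptional contexts.** Let $\mathcal B$ be the random set of contexts at which $\mathcal E(x)$ fails, and let $N=\int_{\mathcal B}xx^\top d\mathcal D$. The contexts in $\mathcal B$ contribute at most $2K^2T^2e^{-\Lambda}\le1$ to (6).

Also, $\mathbb E\operatorname{tr}(\Sigma^{-1}N)\le2dKTe^{-\Lambda}$. By Markov's inequality, the event $\operatorname{tr}(\Sigma^{-1}N)>1/T$ contributes at most $2dK^2T^3e^{-\Lambda}\le1$. It remains to bound the integrals over $\mathcal X\setminus\mathcal B$ when $N\preceq\Sigma/T$.

**Bounding the design matrix.** Fix $t\le\tau$ and $a$. For $h\in\mathcal H_t$, put
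$$B_h=\int u_t(a,x)\,xx^\top\mathbb 1[-h<G_t(a,x)\le h]\,\mathcal D(dx)\ \preceq\ M_{t,a}(h)-M_{t,a}(-h).$$
If $x\notin\mathcal B$ and $G_t(a,x)\le-h\le-2$, then $G_{t-1}(a,x)\le0$, so $u_t(a,x)=1$ by Lemma 4.7. By (2), we have $8K\pi_t(a\mid x)\ge u_t(a,x)+8/T$. Hence
$$8K\Sigma_{t,a}\succeq M_{t,a}(-h)+B_h+\frac{7\Sigma}T-N\succeq M_{t,a}(-h)+B_h.$$
Concavity of $\log\det$ gives $\operatorname{tr}((M+B)^{-1}B)\le\log\det(M+B)-\log\det M$ for $M\succ0$ and $B\succeq0$. Thus
$$\operatorname{tr}(\Sigma_{t,a}^{-1}B_h)\le8K\,D_{t,a}(h). \tag{8}$$

**Summing over scales.** For $x\notin\mathcal B$, let $h$ be the smallest power of two with $h\ge2\sqrt t$ and $h>|G_t(a,x)|$. By Lemma 4.7,
$$h\le\max\{4\sqrt t,\,2|G_t(a,x)|\}\le\min\{4t,\,16\beta_t(a,x)\}.$$
So $h\in\mathcal H_t$ and $b_t(a,x)\le512\Lambda^2v_t(a,x)/h$. Together with (8), this yields
$$\int_{\mathcal X\setminus\mathcal B}u_t(a,x)b_t(a,x)\,d\mathcal D\le512\Lambda^2\sum_{h\in\mathcal H_t}\frac{\operatorname{tr}(\Sigma_{t,a}^{-1}B_h)}h\le4096K\Lambda^2\sum_{h\in\mathcal H_t}\frac{D_{t,a}(h)}h.$$
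Therefore $\mathbb EJ_\tau\le K\Lambda+2+4096K\Lambda^2\,\mathbb EQ_T$, and (7) gives the second bound. ∎

## 5 Conclusion

One algorithm attains polylogarithmic regret on almost every shift of every oblivious loss sequence, for every context distribution. It keeps the $O(\sqrt{KdT\log K})$ worst-case guarantee, and its exceptional sets have the smallest dimension that can be guaranteed.

Three questions remain. The bounds for random shifts differ by a factor $K$. The logarithmic powers have not been optimized. Finally, our algorithm uses exact second moments of a known context distribution, and we have not removed this assumption.

## References

- Audibert and Bubeck (2009). Minimax policies for adversarial and stochastic bandits. COLT.
- Goldenshluger and Zeevi (2013). A linear response bandit problem. *Stochastic Systems*.
- Huang, Lattimore, György and Szepesvári (2017). Following the leader and fast rates in online linear prediction. *JMLR*.
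- Ito, Tsuchiya and Honda (2022). Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs. NeurIPS.
- Jin, Liu and Luo (2023). Improved best-of-both-worlds guarantees for multi-armed bandits. NeurIPS.
- Kalai and Vempala (2005). Efficient algorithms for online decision problems. *JCSS*.
- Kalyanakrishnan, Tewari, Auer and Stone (2012). PAC subset selection in stochastic multi-armed bandits. ICML.
- Kannan, Morgenstern, Roth, Waggoner and Wu (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS.
- Kato and Ito (2023). Best-of-both-worlds linear contextual bandits. arXiv.
- Kato and Ito (2025). LC-Tsallis-INF: Generalized best-of-both-worlds linear contextual bandits. AISTATS.
- Kuroki, Rumi, Tsuchiya, Vitale and Cesa-Bianchi (2024). Best-of-both-worlds algorithms for linear contextual bandits. AISTATS.
- Lai (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*.
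- Mattila (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.
- Neu and Olkhovskaya (2020). Efficient and robust algorithms for adversarial linear contextual bandits. COLT.
- Papini, Tirinzoni, Restelli, Lazaric and Pirotta (2021). Leveraging good representations in linear contextual bandits. ICML.
- Rakhlin, Sridharan and Tewari (2011). Online learning: Stochastic and constrained adversaries. arXiv:1104.5070.
- Seldin and Slivkins (2014). One practical algorithm for both stochastic and adversarial bandits. ICML.
- Zimmert and Seldin (2021). Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*.

## Appendix A. Proof of Lemma 4.6

Drop the index $t$ and write $A=A_t$. Only coordinate $A$ of $\bar\ell$ can be nonzero. We choose a number $\delta$ and a set $I$ of pairs as follows.

- If $A$ minimizes $s$, let $\delta=\bar\ell(A)$, and let $I$ contain all pairs except $(A,A)$. Here $u(A)=1$ by Lemma 4.5.
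- Otherwise, let $\delta=0$, and let $I$ contain the pairs in which $A$ appears.

In both cases $p(I)\le2u(A)$, and $z\ge m(A)\ge\beta(A)$ on $I$. Put
$$y'(i,j)=\bar\ell(i)+\bar\ell(j)-2\delta,\qquad y(i,j)=y'(i,j)-b(i)-b(j),\qquad \omega=W_{t+1}-W_t.$$
Then $y'$ vanishes outside $I$, and $|y'|\le2|\bar\ell(A)|$. Since $z\ge W\ge\beta_1$ and $0\le\omega\le49\Lambda$,
$$\frac{|y|}z\le\frac{2c(A)}{\beta(A)}+\frac2{\beta_1}\le\frac1{4\Lambda},\qquad \frac{\Lambda\omega}W\le1.$$
In particular, $\nu_t+\delta$ is feasible in the definition of $\Phi_{t+1}$. Hence
$$\Phi_{t+1}-\Phi_t\ge2\delta-\frac1{\Lambda-1}\sum_{i,j}pz\Big\{\Big(1+\frac\omega W\Big)^\Lambda\Big(1+\frac yz\Big)^{1-\Lambda}-1\Big\}.$$
For $|r|\le1/(4\Lambda)$, both $(1+r)^{1-\Lambda}$ and $(1+r)^{-1-\Lambda}$ are at most $2$. Taylor's theorem therefore gives
$$(1+r)^{1-\Lambda}\le1-(\Lambda-1)r+\Lambda(\Lambda-1)r^2.$$
Also $(1+\omega/W)^\Lambda\le1+2\Lambda\omega/W$ and $2\delta+\sum py=2\langle q,\widetilde\ell\rangle$. Since $4\Lambda/(\Lambda-1)\le5$, we obtain
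$$\Phi_{t+1}-\Phi_t\ge2\langle q,\widetilde\ell\rangle-\Lambda\sum_{i,j}\frac{py^2}z-5\sum_{i,j}\frac{pz\omega}W. \tag{9}$$

**Stability term.** We have $y^2\le2y'^2+4(b(i)+b(j))$, so
$$\Lambda\sum_{i,j}\frac{py^2}z\le\frac{16\Lambda u(A)\bar\ell(A)^2}{\beta(A)}+\frac{8\Lambda\langle q,b\rangle}{\beta_1}.$$
By (1) and (3), the conditional mean of the right side is at most $\langle u,b\rangle$.

**Penalty term.** Diagonal pairs have $\omega=0$. If $i\ne j$ and $z(i,j)<3W(i,j)$, then $m(i)<3\beta(i)$, so $\omega(i,j)=48\Lambda b(i)$. These pairs contribute at most
$$15\cdot48\Lambda\sum_{i,j}p(i,j)b(i)\le1440\Lambda\langle q,b\rangle.$$
The remaining pairs have $pz/W=(W/z)^{\Lambda-1}\le3^{1-\Lambda}$. They contribute at most $245\Lambda K^23^{1-\Lambda}\le\Lambda/T$. Taking $\mathbb E_t$ in (9) proves the lemma. ∎

## Appendix B. Proof of Lemma 4.7

**Concentration.** Fix an arm, a sign, and $r\in\{2,4,\dots,2^T\}$. When $c_t\le r$, (1) and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ give
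$$\mathbb E_t\exp\Big(\frac{\pm(\bar\ell_t-\mathbb E_t\bar\ell_t)-b_t}r\Big)\le1.$$
The running product of these exponentials, over rounds with $t\le\tau$ and $c_t\le r$, is a nonnegative supermartingale. By Ville's inequality, it ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. Let $\mathcal E(x)$ be the event that none of these $2KT$ processes does so.

The threshold $c_t$ is nondecreasing and lies in $[2,2t]$, so for each $t$ we may take $r\in[c_t,2c_t)$. On $\mathcal E(x)$, adding the bias in (1) and using (3) gives
$$|\widetilde L_t(a)-L_t(a)|\le2\Lambda c_t(a)+3\sum_{s\le t}b_s(a)\le\frac{\beta_{t+1}(a)}{8\Lambda}.$$
For $j\ne a$, both $\beta_t(a)$ and $\beta_t(j)$ are at most $s_t(a)+s_t(j)$. Therefore
$$\big|\{s_t(a)-s_t(j)\}-\{L_{t-1}(a)-L_{t-1}(j)\}\big|\le\frac{s_t(a)+s_t(j)}{4\Lambda}. \tag{10}$$

**Claim 1.** If $G_{t-1}(a)\le0$, then (10) gives, for every $j\neq a$,
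$$s_t(j)\ge\frac{4\Lambda-1}{4\Lambda+1}\,s_t(a)\ge\Big(1-\frac1{2\Lambda}\Big)s_t(a).$$
Lemma 4.5 applies.

**Claim 2.** By (10), $-2s_t(j)\le L_{t-1}(a)-L_{t-1}(j)\le2s_t(a)$. Maximizing over $j\ne a$ gives $|G_{t-1}(a)|\le2m_t(a)$.

We show by induction that $|G_{t-1}(a)|\le7\beta_t(a)$, starting from $G_0=0$.

- If $m_t(a)<3\beta_t(a)$, then $|G_t(a)|\le6\beta_t(a)+2\le7\beta_{t+1}(a)$.
- Otherwise $\beta_{t+1}(a)\ge\beta_t(a)+1$, so $|G_t(a)|\le7\beta_t(a)+2\le7\beta_{t+1}(a)$.

It follows that $|G_t(a)|\le7\beta_t(a)+2\le8\beta_t(a)$.

Finally, the constant first coordinate and Cauchy–Schwarz give $1\le(\Sigma_{t,a})_{11}v_t(a)\le v_t(a)$. Hence $b_t(a)\ge1/\beta_t(a)$, and (3) gives $\beta_{t+1}(a)^2\ge\beta_t(a)^2+2$. Thus $\beta_t(a)\ge\sqrt t$. ∎

## Appendix C. Proof of Corollary 4.3

The worst-case bound follows by summing Theorem 4.1 over the runs.

Let $Q^{(k)}(\xi)$ be the quantity $Q_{2^k}$ for the $k$-th run, with time and cumulative losses counted from the start of that run. It is a deterministic Borel function of $\xi$. Below, $C$ denotes constants that do not depend on $k,n,t,h$ or $\xi$. Theorem 4.1 gives
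$$R_n(\xi)\le C\sum_{k\le\log_2(n+1)}k^3\big(1+Q^{(k)}(\xi)\big). \tag{11}$$

**Part 1.** By (4), $\int_\Xi Q^{(k)}d\xi\le Ck^3$. Hence $\sum_kk^{-5}Q^{(k)}<\infty$ almost everywhere, and (11) gives the claim.

**Part 2.** By (11), the set $\{\chi\ge\eta\}$ lies in the Borel set
$$S=\Big\{\xi\in\Xi:\limsup_kk^{-1}\log_2\big(1+Q^{(k)}(\xi)\big)\ge\eta\Big\}.$$
Suppose that $\dim_{\mathrm H}S>K-2\eta$. Choose $\kappa\in(0,2\eta)$ with $\dim_{\mathrm H}S>K-\kappa$. By Frostman's lemma (Mattila, 1995, Theorem 8.8), $S$ carries a probability measure $\mu$ that gives every cube of radius $r$ mass at most $Cr^{K-\kappa}$.

Fix $k,t,a$ and $h\in\mathcal H_t$, and let $r=h/t\in[2^{-k/2},4]$. Write $D^\xi_{t,a}$ to show the dependence on the shift. Its definition makes sense for all $\xi\in\mathbb R^K$.

If $\|\xi-\xi'\|_\infty\le r$, the corresponding gaps $G_t$ differ by at most $2h$. Thus $D^\xi_{t,a}(h)\le D^{\xi'}_{t,a}(3h)$. Averaging over $\xi'$ and applying (4),
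$$\int D^\xi_{t,a}(h)\,\mu(d\xi)\le\frac{Cr^{K-\kappa}}{(2r)^K}\int_{[-5,5]^K}D^{\xi'}_{t,a}(3h)\,d\xi'\le C\,2^{k\kappa/2}\,\frac{kh}t.$$
Hence $\int Q^{(k)}d\mu\le Ck^32^{k\kappa/2}$. It follows that $\sum_kk^{-5}2^{-k\kappa/2}Q^{(k)}<\infty$ for $\mu$-almost every $\xi$. Since $\kappa/2<\eta$, this contradicts $\mu(S)=1$. ∎

## Appendix D. Proof of Theorem 4.4

Both constructions are stationary and have losses in $\{-1,1\}$. Two such laws with means $y,y'\in[-1/2,1/2]$ have KL divergence at most $2(y-y')^2$.

**Part 1.** We use the standard hidden-arm argument. Let $\mathcal D$ be uniform on $d$ linearly independent contexts $x_1,\dots,x_d$, so that the means at these contexts can be prescribed freely. Put
$$\epsilon=\max\Big\{\sigma,\tfrac1{16}\sqrt{Kd/T}\Big\}\le\tfrac1{16},\qquad n=\Big\lfloor\frac{Kd}{256\epsilon^2}\Big\rfloor\in[2,T].$$
Draw arms $a_1,\dots,a_d$ independently and uniformly, and set $f^0(a,x_j)=-2\epsilon\,\mathbb 1[a=a_j]$. For any $\xi\in[0,\sigma]^K$, missing $a_j$ at $x_j$ costs at least $\epsilon$.

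Fix $\xi$, $j$ and $(a_i)_{i\ne j}$. Let $P_a$ be the law of the first $n$ rounds when $a_j=a$. Let $P_0$ be this law when $f^0(\cdot,x_j)=0$. Context $x_j$ appears $n/d$ times on average, so the chain rule gives
$$\frac1K\sum_a\mathrm{KL}(P_0\|P_a)\le\frac{8\epsilon^2n}{Kd}\le\frac1{32}.$$
By Pinsker's and Jensen's inequalities, for each $t\le n$,
$$\frac1K\sum_aP_a(A_t=a\mid X_t=x_j)\le\frac1K+\frac18\le\frac58.$$
The regret averaged over $\xi$ and $(a_j)$ is therefore at least $3\epsilon n/8=\Omega(Kd/\epsilon)$. Some fixed choice of $(a_j)$ attains this average.

**Part 2.** Let $\lambda=2^{-1/(1-2\eta)}<1/2$. Let $\mathcal C$ be the law of $\frac18\sum_{i\ge1}\zeta_i\lambda^i$, where the digits $\zeta_i\in\{0,1\}$ are independent and fair. This Cantor measure gives each interval of length $r$ mass $O(r^{1-2\eta})$.

Take the context $(1,Z)$ with $Z\sim\mathcal C$. If $d>2$, append independent random signs that do not affect the losses. The base means are $0$ for arm 1, $Z$ for arm 2, and $1/2$ for all other arms.

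Define a law $\mu$ on shifts as follows. Draw $\xi_2,\dots,\xi_K$ independently and uniformly from $[0,1/8]$, and set $\xi_1=\xi_2+Y$ with an independent $Y\sim\mathcal C$. Then $\mu$ gives each ball of radius $r$ mass $O(r^{K-2\eta})$. By the mass distribution principle, any set of positive $\mu$-measure has dimension at least $K-2\eta$.

Fix $k$ and let $n_k=\lceil\lambda^{-2k}\rceil$. Suppose that digits $k+1$ and $k+2$ of $Y$ are $00$. Obtain $\xi'$ from $\xi$ by changing them to $11$. This map preserves $\mu$-measure and pairs two disjoint sets, each of measure $1/4$.

Let $U$ be the set of contexts whose $Z$ starts with the first $k$ digits of $Y$, followed by $01$. Then $\mathcal D(U)=2^{-k-2}$. Put
$$g=\frac{\lambda^{k+2}(1-2\lambda)}{8(1-\lambda)}.$$
On $U$, arm 1 is best by at least $g$ under $\xi$, and it is suboptimal by at least $g$ under $\xi'$.

The laws of the first $n_k$ rounds under these two shifts have KL divergence at most $2n_k\lambda^{2k}\le4$. The Bretagnolle–Huber inequality, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$, gives for each $t\le n_k$
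$$P_\xi(A_t\ne1\mid X_t\in U)+P_{\xi'}(A_t=1\mid X_t\in U)\ge\tfrac12e^{-4}.$$
Since $2^{-k}=\lambda^{k(1-2\eta)}$, there is a constant $c_\eta>0$ with
$$R_{n_k}(\xi)+R_{n_k}(\xi')\ge\tfrac12e^{-4}\,n_k\,2^{-k-2}g\ge2c_\eta n_k^\eta.$$
At least one member of each pair thus has regret at least $c_\eta n_k^\eta$. Hence $\mu\{R_{n_k}\ge c_\eta n_k^\eta\}\ge1/4$ for every $k$.

By the reverse Fatou lemma, the shifts that satisfy this inequality for infinitely many $k$ have $\mu$-measure at least $1/4$. They all have $\chi\ge\eta$, and they form a set of dimension at least $K-2\eta$. ∎
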